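# Minimum Distance Estimation over Slowly Shrinking Neighborhoods: The Minimax Risk to Second Order

Claude

*Autonomous unpublished manuscript*

**Summary.** A sample of size $n$ comes from a distribution function within $L^2(H)$ distance $\varepsilon_n$ of an unknown member $F_\theta$ of a regular, identifiable parametric family. Here $H$ is finite and $n^{-1/2}\ll\varepsilon_n\ll1$. We study the local minimax mean squared $L^2(H)$ error for estimating the uncontaminated $F_\theta$. Among estimators with values in a $C^2$ model it is
$$\varepsilon_n^2+V_1/n+\kappa^2\varepsilon_n^4/4+o(1/n+\varepsilon_n^4),$$
where $V_1$ is the constant of Millar's (1981) theorem and $\kappa$ is the curvature of the model. The Cramér–von Mises minimum distance estimator attains this value. Among all estimators, for a $C^{k+1}$ model satisfying a rank condition, the minimax risk is $\varepsilon_n^2+(V_k+o(1))/n$ when $n^{-1/(2k)}\ll\varepsilon_n\ll n^{-1/(2k+2)}$. The constant $V_k$ is determined by harmonic polynomials of degree at most $k$, and an explicit correction of the minimum distance estimator attains it. In the normal location-scale model, with $H$ equivalent to Lebesgue measure, the $V_k$ increase strictly to the risk constant of the sample distribution function.

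## 1. Introduction

Let $\{F_\theta,\theta\in\Theta\}$ be a family of distribution functions (cdf's) on the line, with $\Theta$ open in $R^d$. Let $H$ be a finite measure and $\|\cdot\|$ the norm of $L^2(H)$. For a cdf $G$, write $\pi_0G$ for the member of the family nearest to $G$. If $\hat F_n$ is the sample cdf, then $\pi_0\hat F_n$ is the Cramér–von Mises minimum distance estimator. This paper asks how well $F_\theta$ can be recovered when the data follow a cdf $G$ with $\|G-F_\theta\|\le\varepsilon_n=c_nn^{-1/2}$, and when $\pi_0\hat F_n$ is the best way to recover it.

Millar (1981, Theorems 2.4 and 2.7) proved that $\pi_0\hat F_n$ is locally asymptotically minimax over such neighborhoods; Millar (1984) gives an abstract version. His theorem leaves two matters open. First, the bound is attained only for some unspecified sequence $c_n\uparrow\infty$. Second, the loss compares the estimate with $\pi_0G$. The displacement of $\pi_0G$ from the true $F_\theta$ is not charged, although it is the main damage that contamination does.

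Later work treats this displacement in several ways. Donoho and Liu (1988) showed that, for Hilbertian distances, the functional $\pi_0$ has the smallest possible sensitivity. This is a first order statement about bias. Rieder (1994) minimized the mean squared error about the true parameter among asymptotically linear estimators, with $c_n$ fixed. See also Bonhomme and Weidner (2022), and Ruckdeschel (2010) for higher order expansions for M-estimators. Letting the radius grow in Rieder's theory suggests the value $c_n^2+V_1$ found below, but says nothing about other estimators or about curvature. For arbitrary estimators, Donoho (1994) showed that affine rules are minimax within a factor $5/4$ for a linear functional in a convex Gaussian model. Andrews, Li and Shang (2026) proved a local asymptotic minimax theorem with a Kullback–Leibler penalty on misspecification. For general radii, Chérief-Abdellatif and Alquier (2022) gave error bounds of order $\varepsilon_n+n^{-1/2}$ for kernel distances.

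Here the loss is $n\|T-F_\theta\|^2$, with $\theta$ the true parameter, and $c_n\to\infty$ is subject only to $c_n=o(n^{1/2})$. No estimator can avoid a maximum risk of $c_n^2$, so estimators are compared by their excess over $c_n^2$. For twice continuously differentiable models we prove the following.

* Among estimators with values in the model, which is Millar's decision space, $\pi_0\hat F_n$ has asymptotically the smallest excess for every such $c_n$.
* If $c_n=o(n^{1/4})$, it has the smallest excess among all estimators, and it is asymptotically the only estimator that does.

For larger radii, curvature makes it profitable to leave the model. Under further smoothness and a rank condition, the minimax excess then takes the successive values $V_1\le V_2\le\cdots$, with transitions at $\varepsilon_n=n^{-1/4},n^{-1/6},\dots$.

The results are for quadratic loss. They need more smoothness than Millar's theorem, but neither a dominated family nor his technical hypothesis (4.4). Exactly at a transition radius, the minimax excess over all estimators is only bracketed between the two adjacent constants.

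Several ingredients are borrowed. The flats on which we project are constrained forms of the local mixtures of Marriott (2002). Improving an estimate by a shift normal to the model is an idea of Komaki (1996), for prediction. Risk constants that rise in steps, from tangent to higher order projections, also appear in the preprint *Nonlinear Label Budgets* (2026), where the scale is set by a pilot sample rather than by contamination. Our lower bound uses the classical description of the center of a smallest enclosing ball as a mixture of contact points, together with a likelihood ratio argument like that of Chapman and Robbins (1951).

Section 2 states the results and Section 3 gives examples. Section 4 contains the proofs, and Section 5 gives two extensions.

## 2. Statement of Main Results

We localize at the point $0\in\Theta$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(H)$ and $|\cdot|$ for the Euclidean norm. Fix an integer $k\ge1$ and assume:

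(2.1) Smoothness: $\theta\mapsto F_\theta\in L^2(H)$ is of class $C^{k+1}$ near $0$.

(2.2) Identifiability: $\|F_{\theta_n}-F_0\|\to0$ implies $\theta_n\to0$.

(2.3) Regularity: the derivatives $\xi_j=\partial_jF_\theta|_{\theta=0}$, $1\le j\le d$, are linearly independent.

After a linear change of parameter, the $\xi_j$ are orthonormal. Let $\pi$ be the orthogonal projection on their span $\Sigma$. The curvature of the model is
$$\kappa=\max_{|u|=1}\|(1-\pi)\partial_u^2F\|,$$
where $\partial_u^2F$ is the second derivative at $0$ in the direction $u$.

Throughout, $c_n$ and $\delta_n$ are any sequences with
$$c_n\to\infty,\qquad \varepsilon_n=c_nn^{-1/2}\le\delta_n\to0.\tag{2.4}$$
The possible pairs of data distribution and true parameter are
$$\Omega_n=\{(G,\theta):\ G\text{ a cdf},\ \|G-F_0\|\le\delta_n,\ \|G-F_\theta\|\le\varepsilon_n\}.$$
When $\delta_n=\varepsilon_n$, the cdf $G$ ranges over exactly Millar's contamination neighborhood.

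An estimator is any statistic $T$, possibly randomized, with values in $L^2(H)$, based on $n$ independent observations from $G$. It is *proper* if $T=F_{\hat\theta}$ for a statistic $\hat\theta$. Its *excess risk* is
$$\Delta_n(T)=\sup_{(G,\theta)\in\Omega_n}nE_G\|T-F_\theta\|^2-c_n^2 .$$

Let $\mathcal P_k$ be the polynomials in $t\in R^d$ of degree at most $k$, with $\mathcal P_{-1}=\{0\}$. Let $\mathcal H_k\subset\mathcal P_k$ consist of the harmonic ones. An *operator of order $k$* is an expression
$$Df=\sum_{|\alpha|\le k}\mu_\alpha\,\partial^\alpha f(0)/\alpha!,\qquad \mu_\alpha\in R,$$
acting on real or $L^2(H)$-valued functions of $t$. Since $\mu_\alpha=Dt^\alpha$, these operators may be identified with the linear functionals on $\mathcal P_k$.

Put $\rho_0(t)=\|F_t-F_0\|^2$. Let $\mathcal D_k$ consist of the operators of order $k$ such that
$$D1=0,\qquad D(\rho_0b)=0\quad\text{for all }b\in\mathcal P_{k-2}.$$
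Lemma (4.4) shows that $\dim\mathcal D_k=\dim\mathcal H_k-1$. Let $\pi_k$ be the orthogonal projection on $\Sigma_k=\{DF:D\in\mathcal D_k\}$. With $W$ the Brownian bridge, set
$$V_k=E\|\pi_kW\circ F_0\|^2 .$$
The spaces $\Sigma_k$ increase with $k$. We have $\Sigma_1=\Sigma$, so $V_1$ is Millar's constant for quadratic loss. The space $\Sigma_2$ adds the combinations $\sum s_{ij}\partial_i\partial_jF$ with $\sum s_{ii}=0$.

(2.5) **Theorem.** *Assume (2.1)–(2.4).*

*(a) With $k=1$,*
$$\inf_{T\ \mathrm{proper}}\Delta_n(T)\ge V_1+\tfrac14\kappa^2n\varepsilon_n^4-o(1+n\varepsilon_n^4).$$

*(b) If $n\varepsilon_n^{2k}\to\infty$, then $\liminf_n\inf_T\Delta_n(T)\ge V_k$, the infimum being over all estimators.*

(2.6) *Definition.* For $y\in L^2(H)$ write $\pi_0y=F_{\vartheta(y)}$, and for real $s$ put
$$\rho_{y,s}(t)=\|F_{\vartheta(y)+t}-y\|^2-s .$$
Define the finite dimensional flat
$$\mathcal A_k(y,s)=\{DF_{\vartheta(y)+\cdot}:\ D\text{ of order }k,\ D1=1,\ D(\rho_{y,s}b)=0\text{ for all }b\in\mathcal P_{k-2}\}.$$
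The *minimum distance estimator of order $k$*, denoted $T_{n,k}$, is obtained by projecting $\hat F_n$ on $\mathcal A_k(\hat F_n,\varepsilon_n^2)$, and then projecting the result on the closure of the convex set of cdf's.

These recipes are well defined when $\hat F_n$ is near $F_0$ and $n$ is large. Elsewhere any measurable convention will do, provided $\pi_0\hat F_n$ stays in the model and $T_{n,k}$ stays in the closure of the cdf's. They do not use the point of localization or the normalization of the $\xi_j$. Note that $T_{n,1}=\pi_0\hat F_n$.

The rank condition is:

(2.7) The map $D\mapsto DF$ is one-to-one on $\mathcal D_k$.

It holds automatically if $k=1$ or $d=1$, because then $\mathcal D_k=\mathcal D_1$.

(2.8) **Theorem.** *Assume (2.1)–(2.4).*

*(a) With $k=1$,*
$$\Delta_n(\pi_0\hat F_n)=V_1+\tfrac14\kappa^2n\varepsilon_n^4+o(1+n\varepsilon_n^4).$$

*(b) If (2.7) holds and $n\varepsilon_n^{2k+2}\to0$, then $\limsup_n\Delta_n(T_{n,k})\le V_k$. If in addition $n\varepsilon_n^{2k}\to\infty$, then*
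$$\inf_T\sup_{\Omega_n}E_G\|T-F_\theta\|^2=\varepsilon_n^2+\frac{V_k+o(1)}n,$$
*and $T_{n,k}$ attains this value.*

(2.9) **Theorem.** *Assume (2.1)–(2.4) with $k=1$, and let $c_n=o(n^{1/4})$. If $\Delta_n(T_n)\to V_1$, then $nE_{F_0}\|T_n-\pi_0\hat F_n\|^2\to0$.*

**Subsection 2A: Local Structure.** The following picture motivates the proofs. The model points at distance $\varepsilon$ from $G$ form a small distorted sphere. Its convex hull has thickness of order $\varepsilon^j$ in the directions belonging to spherical harmonics of degree $j$. If $G$ lies in this hull, a bias in such a direction increases the maximum risk in proportion to the thickness. Directions thicker than $n^{-1/2}$ must therefore be estimated almost without bias, at the full nonparametric variance. The thinner directions can be discarded.

**Subsection 2B: Comparison with Millar's Loss.** Near $F_0$ the map $\pi_0$ is continuously differentiable, with derivative $\pi$ at $F_0$. Hence
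$$\pi_0\hat F_n-\pi_0G=\pi(\hat F_n-G)+o_P(n^{-1/2})$$
uniformly for $\|G-F_0\|\le\delta_n$. Measured from $\pi_0G$, the error of the estimator thus shows no transition at any shrinking radius.

Measured from the true $F_\theta$, it does. If $\kappa>0$ and $n\varepsilon_n^4\to\infty$, the excess risk of every proper estimator diverges, whereas
$$\Delta_n(\hat F_n)\le\int F_0(1-F_0)\,dH+o(1).\tag{2.10}$$
This bound follows from $E_G\|\hat F_n-F_\theta\|^2=\|G-F_\theta\|^2+n^{-1}\int G(1-G)\,dH$.

## 3. Examples

**(3A) One Parameter Models.** If $d=1$, then $\mathcal H_k=\mathcal P_1$, so $V_k=V_1$ for all $k$. Suppose the model is $C^\infty$ and $\varepsilon_n=O(n^{-\gamma})$ for some $\gamma>0$. Apply (2.5b) with $k=1$ and (2.8b) with $k$ large. The minimax excess tends to Millar's constant $V_1$. If $\kappa>0$, the estimator $\pi_0\hat F_n$ attains it if and only if $c_n=o(n^{1/4})$.

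**(3B) Exponential Families.** Let $F_0$ and $H$ be equivalent to Lebesgue measure on the same open interval. Let $dF_\theta/dF_0=\exp(\theta\cdot g-\Lambda(\theta))$, with $g$ continuous and $0$ interior to the natural parameter space, and assume (2.2) and (2.3). Then (2.1) holds for every $k$. For $D=p(\partial)$,
$$DF(x)=\int_{-\infty}^x\tilde p(g)\,dF_0,$$
where $\tilde p$ is a polynomial with the same leading form as $p$. So (2.7) holds for all $k$ if the components of $g$ are algebraically independent. The two parameter gamma family, with $g=(x,\log x)$, is an instance.

For nonzero $a\in L^2(H)$, the function $x\mapsto\int_{[x,\infty)}a\,dH$ is continuous and not constant on the interval. Its variance under $F_0$, which equals $E\langle a,W\circ F_0\rangle^2$, is therefore positive. When $d\ge2$, $\dim\mathcal H_k$ increases strictly with $k$. Thus if $d\geq 2$ and (2.7) holds for all $k$, then
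$$V_1<V_2<V_3<\cdots,$$
and every transition occurs.

**(3C) Normal Location-Scale Model.** Keep the setting of (3B), with $F_0$ standard normal with density $\varphi$. Now $g$ is a linear image of $(x,x^2)$, so its components are algebraically dependent. Nevertheless (2.7) holds for every $k$.

To see this, let $D=p(\partial)\in\mathcal D_k$ be nonzero, with leading form $p_j$ of degree $j$. For $b$ homogeneous of degree $j-2$,
$$0=D(\rho_0b)=p_j(\partial)(|t|^2b)=(\nabla^2p_j)(\partial)\,b,$$
so $p_j$ is harmonic. If $DF=0$, then $\tilde p$ vanishes on a parabola and is divisible by its equation. Hence $p_j=\ell^2r$, with $\ell$ a nonzero linear form and $r$ a form of degree $j-2$. On the unit circle, a harmonic form is orthogonal to all polynomials of lower degree. This gives $\int\ell^2r^2=0$, a contradiction.

It follows that $\dim\Sigma_k=2k$. Also $\tilde p(g(x))$ is a polynomial in $x$ of degree at most $2k$ with mean zero. Expanding it in Hermite polynomials and counting dimensions gives
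$$\Sigma_k=\operatorname{span}\{\varphi,\varphi',\dots,\varphi^{(2k-1)}\}.$$
The same count shows that, near $F_0$, projection on $\mathcal A_k$ is the least squares fit of a Gram–Charlier series of order $2k$ about $\pi_0\hat F_n$.

The union of the $\Sigma_k$ is dense in $L^2(H)$. Indeed, if $a$ is orthogonal to it, the measure $a\varphi\,dH$ has an entire Fourier transform and vanishing moments, so $a=0$. Therefore
$$V_k\uparrow\int F_0(1-F_0)\,dH .$$
For $H=F_0$, Gaussian integration gives $V_1\approx0.124$ and $V_2\approx0.139$, and the limit is $1/6$. By (2.5b) and (2.10), if $\varepsilon_n\to0$ more slowly than every power of $n$, the sample cdf itself has asymptotically the smallest excess risk.

## 4. Proofs

The proofs take five steps. We write $\varepsilon=\varepsilon_n$ and take $n$ large. The letter $C$ denotes constants that do not depend on $n$, $G$ or $\theta$.

**Step (i). Preliminaries.** Put $e=\hat F_n-G$. Since $H$ is finite, Jensen's inequality and the binomial fourth moment give, for all $G$,
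$$E_Ge=0,\qquad\|e\|\le C,\qquad E_G\|e\|^4\le Cn^{-2}.\tag{4.1}$$

For $a\in L^2(H)$, the function $\psi_a(x)=\int_{[x,\infty)}a\,dH$ is bounded, and $\langle G,a\rangle=\int\psi_a\,dG$. Its variance under $G$ is
$$\sigma_G^2(a)=nE_G\langle e,a\rangle^2=\iint a(x)a(x')\,[G(x\wedge x')-G(x)G(x')]\,H(dx)H(dx').$$
Replacing $G$ by $F_0$ changes the bracket by at most $2|G-F_0|(x)+2|G-F_0|(x')$. Hence
$$|\sigma_G^2(a)-\sigma_{F_0}^2(a)|\le C\|a\|^2\|G-F_0\|.\tag{4.2}$$
The constant $V_k$ is the sum of $\sigma_{F_0}^2(a)$ over an orthonormal basis of $\Sigma_k$.

Choose $r_0>0$ so small that the following hold on the ball $B=\{|\theta|\le r_0\}$:

* $F$ is $C^{k+1}$ on a neighborhood of $B$;
* $|\theta-\theta'|\le2\|F_\theta-F_{\theta'}\|$;
* the Hessian of $\theta\mapsto\|F_\theta-y\|^2$ is at least the identity whenever $\|y-F_0\|\le r_0$.

By (2.2), $\|F_\theta-F_0\|$ is bounded away from zero for $|\theta|\ge r_0/2$. So for $y$ in a small ball $U$ about $F_0$, the minimizer $\vartheta(y)$ exists, is unique and is interior to $B$. It is $C^1$ in $y$ by the implicit function theorem. For $\theta\in B$ and $y\in U$,
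$$|\theta-\vartheta(y)|\le2\|F_\theta-\pi_0y\|\le4\|F_\theta-y\|.\tag{4.3}$$

Uniformly on $\Omega_n$ we have $\theta\to0$ by (2.2), and $\Pr_G(\hat F_n\notin U)=O(n^{-2})$ by (4.1). The ball $U$ may be replaced by any smaller fixed ball about $F_0$.

**Step (ii). Division by the Squared Distance.** Let $[f]_k$ be the Taylor polynomial of $f$ of degree $k$ at $0$. Define
$$M_{y,s}:\mathcal H_k\times\mathcal P_{k-2}\to\mathcal P_k,\qquad M_{y,s}(h,b)=h+[\rho_{y,s}b]_k .$$

(4.4) **Lemma.** *If $U$ and $s_0>0$ are small enough, the following hold for $y\in U$ and $|s|\le s_0$.*

*(a) $M_{y,s}$ is invertible, and its inverse is bounded and $C^1$ in $(y,s)$.*

*(b) For $\theta\in B$,*
$$\operatorname{dist}(F_\theta,\mathcal A_k(y,s))\le C\,\big|\|F_\theta-y\|^2-s\big|+C\|F_\theta-y\|^{k+1}.$$

*(c) Under (2.7), the orthogonal projection $\Pi(y,s)$ on the direction space of $\mathcal A_k(y,s)$ is Lipschitz in $(y,s)$ in operator norm, and $\Pi(F_0,0)=\pi_k$.*

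*Proof.* (a) Every homogeneous polynomial of degree $j$ is uniquely of the form $h+|t|^2b$, with $h$ harmonic and $h,b$ homogeneous of degrees $j,j-2$ (Stein and Weiss, 1971, Ch. IV, §2). Now $\rho_{F_0,0}(t)=\rho_0(t)=|t|^2+O(|t|^3)$. So $M_{F_0,0}$ is block triangular with respect to degree, with invertible diagonal blocks.

The entries of $M_{y,s}$ are polynomials in $s$ and in inner products of $y$ and the $\partial^\alpha F_{\vartheta(y)}$, $|\alpha|\le k$. They are therefore $C^1$, and (a) follows.

Consequently each linear functional $\lambda$ on $\mathcal H_k$ extends to exactly one operator $D_\lambda$ of order $k$ that annihilates all $\rho_{y,s}b$, $b\in\mathcal P_{k-2}$. It is given by $D_\lambda M_{y,s}(h,b)=\lambda(h)$.

(b) Put $t=\theta-\vartheta(y)$ and take $\lambda(h)=h(t)$, so that $D_\lambda1=1$. Write a monomial $p$ of degree at most $k$ as $M_{y,s}(h,b)$. By (a), the coefficients of $b$ are bounded. Thus
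$$p(t)-D_\lambda p=[\rho_{y,s}b]_k(t)=\rho_{y,s}(t)b(t)+O(|t|^{k+1}).$$
Inserting this in Taylor's formula for $F_{\vartheta(y)+t}$ gives
$$\|F_\theta-D_\lambda F_{\vartheta(y)+\cdot}\|\le C(|\rho_{y,s}(t)|+|t|^{k+1}).$$
Now use (4.3).

(c) The direction space is the range of the map $J:\lambda\mapsto D_\lambda F_{\vartheta(y)+\cdot}$, defined on the fixed finite dimensional space $\{\lambda:\lambda(1)=0\}$. This map is $C^1$ in $(y,s)$. At $(F_0,0)$ it is injective by (2.7), with range $\Sigma_k$. So $\Pi=J(J^*J)^{-1}J^*$ is $C^1$ nearby. Q.E.D.

**Step (iii). The Upper Bounds in (2.8).** Write $Y=\hat F_n$ and $q=G-F_\theta$. The estimators are bounded, so the event $Y\notin U$ contributes $O(n^{-2})$ to their risks. Let $E'$ denote expectation under $G$ restricted to the event $Y\in U$.

On this event let $S$ be the projection of $Y$ on $\mathcal A=\mathcal A_k(Y,\varepsilon^2)$, and put $\Pi=\Pi(Y,\varepsilon^2)$. By Pythagoras,
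$$\|S-F_\theta\|^2=\|\Pi(q+e)\|^2+\operatorname{dist}^2(F_\theta,\mathcal A).\tag{4.5}$$

The first term is at most $\|q\|^2+2\langle\Pi q,e\rangle+\|\Pi e\|^2$. Since $E_Ge=0$, Lemma (4.4c) gives
$$E'\langle\Pi q,e\rangle=E'\langle(\Pi-\Pi(G,\varepsilon^2))q,e\rangle+O(n^{-2})=O(\varepsilon/n+n^{-2}).$$
The same lemma gives
$$\|\Pi e\|^2\le\|\pi_ke\|^2+C(\delta_n+\|e\|)\|e\|^2 .$$
With (4.1) and (4.2) we obtain, uniformly on $\Omega_n$,
$$E'\|\Pi(q+e)\|^2\le\|q\|^2+(V_k+o(1))/n.\tag{4.6}$$

*Part (a).* For $k=1$, $\mathcal A$ is the tangent plane of the model at $\pi_0Y$, and $S=\pi_0Y$. Fix $\eta>0$. If $U$ is small and $n$ is large, Taylor's formula and continuity of the second derivatives give
$$\operatorname{dist}(F_\theta,\mathcal A)\le(\kappa/2+\eta)\|S-F_\theta\|^2 .$$
Put $z=\|q+e\|$. By (4.3), $\|S-F_\theta\|\le2z$, and then (4.5) gives $\|S-F_\theta\|^2\le z^2+Cz^4$. Since $z$ is bounded,
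$$\operatorname{dist}^2(F_\theta,\mathcal A)\le(\kappa/2+\eta)^2z^4+Cz^6 .$$
By (4.1) and $n^{-1/2}=o(\varepsilon)$,
$$E_Gz^4\le(\varepsilon+Cn^{-1/2})^4=(1+o(1))\varepsilon^4,\qquad E_Gz^6\le C(\varepsilon^6+n^{-2})=o(\varepsilon^4).$$
Combine this with (4.5) and (4.6), and let $\eta\downarrow0$. This is the upper bound in (2.8a).

*Part (b).* Let $T=T_{n,k}$. Projection on a closed convex set does not increase the distance to points of that set, so $\|T-F_\theta\|\le\|S-F_\theta\|$ for every $\theta$. Taking $\theta=0$ in (4.5) and (4.4b) gives $\|T-F_0\|\le C(\|Y-F_0\|+\varepsilon^2)$ when $Y\in U$. Hence $E_GT\to F_0$ uniformly on $\Omega_n$.

For fixed $G$, the risk
$$E_G\|T-F_\theta\|^2=E_G\|T-E_GT\|^2+\|E_GT-F_\theta\|^2$$
is therefore strictly convex in $\theta\in B$. Its maximum over the compact set $\{\theta:\|G-F_\theta\|\le\varepsilon\}$ cannot occur at an interior point. So it suffices to bound the risk when $\|q\|=\varepsilon$.

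In that case $\big|\|q+e\|^2-\varepsilon^2\big|\le2\varepsilon\|e\|+\|e\|^2$. By (4.4b) and (4.1),
$$E'\operatorname{dist}^2(F_\theta,\mathcal A)\le C(\varepsilon^2/n+n^{-2}+\varepsilon^{2k+2})=o(1/n).$$
Together with (4.5) and (4.6), this proves $\limsup\Delta_n(T_{n,k})\le V_k$. The remaining assertions of (2.8) follow from (2.5). Q.E.D.

**Step (iv). A Least Favorable Mixture.** Condition (2.7) is not used in this step or the next.

Choose unit vectors $u_1,\dots,u_N$ and positive weights $w_i$ such that $\sum w_i=1$, $\sum w_iu_i=0$, and no nonzero element of $\mathcal H_k$ vanishes at all the $u_i$. This is possible because a harmonic polynomial that vanishes on the unit sphere is zero, and because the points can be taken in opposite pairs. Put
$$\zeta=\sum w_i(1-\pi)\partial_{u_i}^2F .$$

(4.7) **Proposition.** *For large $n$ there are maps $Z_1,\dots,Z_N$ from the ball $\|y-F_0\|\le\varepsilon/10$ into the model, Lipschitz uniformly in $n$, with $\|Z_i(y)-y\|=\varepsilon$. There are also a cdf $G_n^*$ and probability weights $p_i\to w_i$ such that:*

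*(a) $G_n^*=\sum p_iZ_i(G_n^*)$.*

*(b) $G_n^*-F_0=\frac12\varepsilon^2\zeta+o(\varepsilon^2)$.*

*(c) For each $a\in\Sigma_k$ there are real $\nu_i=O(\varepsilon^{-k})$ with $\sum\nu_i=0$ and $\sum\nu_iZ_i(G_n^*)\to a$.*

*Proof.* For $\|y-F_0\|\le\varepsilon/10$, consider $r\mapsto\|F_{ru_i}-y\|$ on $[\varepsilon/2,3\varepsilon/2]$. It is less than $\varepsilon$ at the left endpoint and greater than $\varepsilon$ at the right. Its derivative is at least
$$\frac{r-\varepsilon/10-C\varepsilon^2}{r+\varepsilon/10+C\varepsilon^2}\ge\frac12 .$$
So it equals $\varepsilon$ at a unique point $r_i(y)$. The function $r_i$ is 2-Lipschitz, and
$$|r_i(y)-\varepsilon|\le\|y-F_0\|+C\varepsilon^2 .$$
Set $Z_i(y)=F_{r_i(y)u_i}$.

Let $K_n$ consist of those $y$ in the closed convex hull of $\{F_\theta:\theta\in B\}$ for which $\pi(y-F_0)=0$ and $\|y-F_0\|\le\varepsilon^{3/2}$. This set is compact and convex, and it contains $F_0$. On it, $r_i(y)/\varepsilon\to1$ uniformly. For $y\in K_n$ consider the linear system
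$$\sum_ip_i=1,\qquad\sum_ip_i\,\varepsilon^{-1}\langle Z_i(y)-F_0,\xi_j\rangle=0\quad(1\le j\le d).$$
Its matrix converges, uniformly on $K_n$, to the matrix with columns $(1,u_i)$. The limit has rank $d+1$, and $w$ solves the limiting system. Hence the solution $p(y)$ nearest to $w$ is continuous in $y$ and tends uniformly to $w$. In particular, its entries are positive.

Put $\Psi(y)=\sum p_i(y)Z_i(y)$. By construction $\pi(\Psi(y)-F_0)=0$. Taylor's formula then gives, uniformly on $K_n$,
$$\Psi(y)-F_0=\sum p_i(y)(1-\pi)(Z_i(y)-F_0)=\tfrac12\varepsilon^2\zeta+o(\varepsilon^2).$$
So $\Psi$ maps $K_n$ continuously into itself, and by Schauder's theorem it has a fixed point. This point is a finite mixture of model cdf's; call it $G_n^*$. This proves (a) and (b). Also $\vartheta(G_n^*)=0$, since $\pi(G_n^*-F_0)=0$.

For (c), write $a=DF$ with $D\in\mathcal D_k$, and put $t_i=r_i(G_n^*)u_i$. Let $h$ run through a homogeneous basis of $\mathcal H_k$, and consider the equations
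$$\sum_i\nu_i\,h(t_i/\varepsilon)=\varepsilon^{-\deg h}Dh .$$
Their matrix converges to $(h(u_i))$, which has full row rank. So they have a solution $\nu=O(\varepsilon^{-k})$. The equation for $h=1$ says that $\sum\nu_i=0$.

Define an operator $D_n$ of order $k$ by $D_np=\sum\nu_ip(t_i)$, $p\in\mathcal P_k$. It agrees with $D$ on $\mathcal H_k$. The function $\rho=\rho_{G_n^*,\varepsilon^2}$ vanishes at each $t_i$. Hence $[\rho b]_k(t_i)=O(\varepsilon^{k+1})$, and $D_n[\rho b]_k=O(\varepsilon)$ for each $b\in\mathcal P_{k-2}$. These two facts say that
$$D_nM_{G_n^*,\varepsilon^2}\to DM_{F_0,0}.$$
By (4.4a), $D_n\to D$. Taylor's formula now gives $\sum\nu_iF_{t_i}=D_nF+O(\varepsilon)\to a$. Q.E.D.

**Step (v). Proofs of (2.5) and (2.9).** Let $T$ have finite excess risk $\Delta=\Delta_n(T)$. For a cdf $G$ with $\|G-F_0\|\le\varepsilon/10$, put
$$m(G)=E_G\|T-G\|^2,\qquad\beta(G)=E_GT-G,\qquad x_i(G)=\langle\beta(G),Z_i(G)-G\rangle .$$
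The pair $(G,r_i(G)u_i)$ belongs to $\Omega_n$, and the mean squared error of $T$ there is $\varepsilon^2+m(G)-2x_i(G)$. Therefore
$$2x_i(G)\ge m(G)-\Delta/n,\qquad1\le i\le N.\tag{4.8}$$
By (4.7a) and the Lipschitz property, $\|\sum p_i(Z_i(G)-G)\|\le C\|G-G_n^*\|$. Averaging (4.8) and using $\|\beta\|^2\le m$ gives
$$m(G)-\Delta/n\le2\sum p_ix_i(G)\le C\|G-G_n^*\|\,m(G)^{1/2}.\tag{4.9}$$
In particular, $\Delta\ge n\,m(G_n^*)\ge0$.

Call a sequence of cdf's $G_n$ *close* if $\|G_n-G_n^*\|=O(n^{-1/2})$. Such a sequence satisfies $\|G_n-F_0\|=o(\varepsilon)$.

(4.10) **Lemma.** *Suppose that $n\varepsilon^{2k}\to\infty$ and $\Delta_n(T_n)=O(1)$, possibly along a subsequence. Then for every close sequence,*
$$nE_{G_n}\|\pi_k(T_n-G_n)\|^2=V_k+nE_{G_n}\|\pi_k(T_n-\hat F_n)\|^2+o(1).$$

*Proof.* By (4.9), $m(G_n)=O(1/n)$ and $\sum p_ix_i(G_n)=O(1/n)$. By (4.8), each $x_i(G_n)\ge-C/n$. The $p_i$ are bounded away from zero, so $x_i(G_n)=O(1/n)$ for every $i$.

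Fix $a\in\Sigma_k$ and take $\nu$ from (4.7c). Then
$$\sum\nu_i(Z_i(G_n)-G_n)=\sum\nu_iZ_i(G_n^*)+O(\varepsilon^{-k}n^{-1/2})\to a .$$
It follows that, along every close sequence,
$$\langle\beta(G_n),a\rangle=\sum\nu_ix_i(G_n)+o(n^{-1/2})=o(n^{-1/2}).\tag{4.11}$$

Now put $\sigma_n^2=\sigma_{G_n}^2(a)$ and
$$A=n^{1/2}\langle T_n-G_n,a\rangle,\qquad Q=n^{1/2}\langle\hat F_n-G_n,a\rangle .$$
For fixed $0<\tau\le1$ define
$$dG_n'=\big(1+\tau n^{-1/2}(\psi_a-\langle G_n,a\rangle)\big)\,dG_n .$$
Since $\psi_a$ is bounded, $G_n'$ is a cdf for large $n$, and the sequence $G_n'$ is close. Also $n^{1/2}\langle G_n'-G_n,a\rangle=\tau\sigma_n^2$.

Let $L$ be the likelihood ratio of the sample under $G_n'$ relative to $G_n$, and let $E$ denote expectation under $G_n$. Applying (4.11) to both sequences gives
$$E[A(L-1)]=\tau\sigma_n^2+o(1).$$
By independence of the observations,
$$E(L-1-\tau Q)^2=(1+\tau^2\sigma_n^2/n)^n-1-\tau^2\sigma_n^2\le C\tau^4 .$$
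Since $EA^2=O(1)$, the Cauchy–Schwarz inequality yields $\limsup|E[AQ]-\sigma_n^2|\le C\tau$. Let $\tau\downarrow0$. Using $EQ^2=\sigma_n^2$ and (4.2), we get
$$EA^2=\sigma_{F_0}^2(a)+E(A-Q)^2+o(1).$$
Sum over an orthonormal basis of $\Sigma_k$. Q.E.D.

*Proof of (2.5b).* It suffices to consider subsequences along which $\Delta_n(T_n)$ is bounded. Along these, Lemma (4.10) with $G_n=G_n^*$ gives
$$\Delta_n(T_n)\ge n\,m(G_n^*)\ge V_k-o(1).$$
Q.E.D.

*Proof of (2.5a).* Suppose the assertion fails. Then there are $\eta>0$ and proper estimators $T_n=F_{\hat\theta_n}$ such that, along a subsequence,
$$\Delta_n(T_n)\le V_1+\tfrac14\kappa^2n\varepsilon^4-\eta(1+n\varepsilon^4).\tag{4.12}$$
We may assume that $n\varepsilon^4$ converges in $[0,\infty]$. In Step (iv) take $k=1$, and put nearly all the weight on a pair $\pm u$ that attains $\kappa$, so that $\|\zeta\|^2>\kappa^2-\eta$.

By (4.9) and (4.12), $m(G_n^*)=O(n^{-1}+\varepsilon^4)=o(\varepsilon^2)$. Hence $\|T_n-F_0\|=o_P(\varepsilon)$ under $G_n^*$. By (2.2) and (2.3), $\hat\theta_n=o_P(\varepsilon)$, and so $(1-\pi)(T_n-F_0)=o_P(\varepsilon^2)$. By (4.7b),
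$$\varepsilon^{-2}(1-\pi)(T_n-G_n^*)\to-\zeta/2\quad\text{in probability}.$$
Fatou's lemma gives
$$nE_{G_n^*}\|(1-\pi)(T_n-G_n^*)\|^2\ge(\tfrac14\|\zeta\|^2-o(1))\,n\varepsilon^4 .$$
We also have
$$nE_{G_n^*}\|\pi(T_n-G_n^*)\|^2\ge V_1-o(1+n\varepsilon^4).$$
This follows from Lemma (4.10) if $n\varepsilon^4$ is bounded, and it is trivial if $n\varepsilon^4\to\infty$. The two left sides add up to $n\,m(G_n^*)\le\Delta_n(T_n)$, which contradicts (4.12). Q.E.D.

*Proof of (2.9).* Here $\|F_0-G_n^*\|=O(\varepsilon^2)=o(n^{-1/2})$. So (4.9) gives $n\,m(F_0)\le V_1+o(1)$. Subtracting the identity (4.10), with $k=1$ and $G_n=F_0$, leaves
$$nE_{F_0}\|(1-\pi)(T_n-F_0)\|^2+nE_{F_0}\|\pi(T_n-\hat F_n)\|^2\to0 .$$
Equivalently, $nE_{F_0}\|T_n-F_0-\pi(\hat F_n-F_0)\|^2\to0$. By (2.8a), the same conclusion applies to $\pi_0\hat F_n$. Q.E.D.

## 5. Extensions

In both extensions assume (2.1)–(2.4), $n\varepsilon_n^{2k}\to\infty$ and $n\varepsilon_n^{2k+2}\to0$.

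**(5A) Adapting to the Actual Contamination.** One may compare the risk with the actual squared distance of $G$ from $F_\theta$, rather than with its upper bound. Put
$$\bar\Delta_n(T)=n\sup_{\Omega_n}\big(E_G\|T-F_\theta\|^2-\|G-F_\theta\|^2\big).$$
Suppose that the derivatives $\partial^\alpha F$ at $0$, $1\le|\alpha|\le k$, are linearly independent, and let $\bar\pi_k$ project on their span. Then
$$\inf_T\bar\Delta_n(T)\to E\|\bar\pi_kW\circ F_0\|^2 .$$

For the upper bound, drop the constraints $D(\rho_{y,s}b)=0$ from (2.6). The projection on the direction space of the new flat is again Lipschitz, so (4.6) holds with the new constant. By Taylor's formula and (4.3), $F_\theta$ lies within $C\|q+e\|^{k+1}$ of the flat. Now apply (4.5).

For the lower bound, choose points $u_i$ with $|u_i|\le1/4$ such that no nonzero element of $\mathcal P_k$ vanishes at all of them. Take constant maps $Z_i=F_{\varepsilon u_i}$, weights $p_i=1/N$, and $G_n^*=\sum p_iZ_i$. For a close sequence $G_n$, the pairs $(G_n,\varepsilon u_i)$ eventually lie in $\Omega_n$. So (4.8) and (4.9) hold with $\bar\Delta_n$. For any $D$ of order $k$ with $D1=0$, solving $\sum\nu_ip(\varepsilon u_i)=Dp$, $p\in\mathcal P_k$, gives (4.7c) for $a=DF$. The proofs of (4.10) and (2.5b) then apply unchanged.

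Under this criterion even the normal location model, with $H$ as in (3C), has infinitely many transitions.

**(5B) Global Variant.** Let $K\subset\Theta$ be compact and equal to the closure of its interior. Suppose that (2.1)–(2.3) and (2.7) hold at each $\theta\in K$, and let $V_k(\theta)$ be the corresponding constant. It is continuous in $\theta$, by (4.2) and (4.4c). Then
$$\inf_T\ \sup_{\theta\in K}\ \sup_{\|G-F_\theta\|\le\varepsilon_n}nE_G\|T-F_\theta\|^2=c_n^2+\max_{\theta\in K}V_k(\theta)+o(1),$$
and $T_{n,k}$ attains this value.

The lower bound is (2.5b), applied at the interior points of $K$. For the upper bound, take nearly least favorable pairs $(G_n,\theta_n)$ for $T_{n,k}$, and pass to a subsequence with $\theta_n\to\theta_0$. Then apply (2.8b) at $\theta_0$, with $\delta_n=\varepsilon_n+\|F_{\theta_n}-F_{\theta_0}\|$.
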